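# The Natural LP for Capacitated Facility Location with Random Opening Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural LP relaxation of metric facility location with hard capacities has a constant integrality gap when opening costs are equal, and an unbounded gap in general. We ask whether independent costs that are equal *in distribution* suffice, when the metric, the clients and the capacities are chosen adversarially before the costs are drawn. We measure the gap as a ratio of expected optima. Among distributions with finite positive mean, we characterize those for which the gap is bounded. For the uniform distribution on $[0,1]$ it lies between 3 and 6.5. For arbitrary costs in $[0,1]$, increased by independent uniform noise from $[0,\sigma]$ and capped at 1, it is exactly $1+2/\sigma$ when $\sigma\le 4/11$. The upper bounds follow from a deterministic rounding theorem for arbitrary opening costs.

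## 1 Introduction

In the *capacitated facility location problem*, a metric space with distances $c$ contains a set $\mathcal F$ of facilities and a nonempty set $\mathcal D$ of clients. Facility $i$ can be opened once, at cost $f_i\ge0$, and can then serve up to $u_i$ clients. A solution assigns every client to an open facility, and pays the opening costs plus the assignment distances. We assume that capacities are integers and that the instance is feasible. We write $OPT$ for the optimal cost and $LP$ for the value of the natural relaxation.

The ratio $OPT/LP$ is unbounded even with two facilities. If one is free and can serve all clients but one, the relaxation pays for only a sliver of the other. Levi, Shmoys, and Swamy [13] proved that the ratio is at most 5 when all opening costs are equal. They use equality at a single point, to pay for the one partly used facility in each cluster.

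We ask whether it is enough for the opening costs to be *equal in distribution*. An adversary fixes the metric, the clients and the capacities, and the opening costs are then drawn independently. The *expected gap* is the supremum of $\mathbb E[OPT]/\mathbb E[LP]$ over the adversary's choices. The answer does not follow from the costs being comparable: among $m$ uniform samples from $[0,1]$, the largest is typically of order $m$ times the smallest. We prove the following.

- For i.i.d. costs with distribution function $G$ and finite positive mean, the expected gap is finite if and only if there is an $\varepsilon\in(0,1)$ with $G(\varepsilon t)\le G(t)/2$ for all sufficiently small $t>0$ (Theorem 4.5). Uniform, exponential and log-normal costs all qualify.
- Let $U$ be uniform on $[0,1]$. For i.i.d. costs distributed as $U$, the expected gap is between 3 and 6.5. For i.i.d. costs distributed as $U^k$ with $k\ge4.5$, it is exactly $k+2$ (Corollary 4.3).
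- Suppose that the adversary also picks nominal costs $\bar f_i\in[0,1]$, and that $f_i=\min\{1,\bar f_i+\sigma U_i\}$ with independent uniform $U_i$. For $0<\sigma\le4/11$, the expected gap is exactly $1+2/\sigma$ (Corollary 4.3).

The upper bounds rest on a result that involves no randomness. Let $M$ bound the opening costs, and let $z_i$ be the optimal dual price of the constraint that facility $i$ is opened at most once. Let $F_1$ be the opening cost of the facilities that the optimal LP solution opens fully. For arbitrary opening costs, we find in polynomial time a solution of cost at most

$$6.5\,(LP-F_1)+2F_1+\sum_i\min\{z_i,\,M-f_i\}.\tag{1}$$

Thus a large gap can arise only when the fully open facilities earn large *rents* $z_i$. The coefficients 2 and 1 on the last two terms are best possible (Theorem 3.7). This is what lets us determine expected gaps exactly.

Earlier work obtains constant guarantees in several ways. For equal costs, Kao [10] improved the bound on the gap to 4. Aardal, van den Berg, Gijswijt, and Li [1] gave a reduction from that case to an uncapacitated problem, and Friggstad and Wu [8] gave a $(3+\epsilon)$-approximation by local search. Closest to our setting, Miao and Yuan [15] extended [13] to costs within a factor $R$ of each other, with a ratio of roughly $R+5$. For such costs, (1) gives $\max\{6.5,R+1\}$, which is tight for $R\ge5.5$.

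For general costs, local search gives a $(5+\epsilon)$-approximation [5]. The multicommodity flow relaxation of An, Singh, and Svensson [4] has gap below 9.1 [10], whereas several other strengthenings of the natural LP have unbounded gap [11]. The natural LP can also be rounded with constant loss if capacities may be exceeded by a constant factor [2]. The probabilistic analyses that we know of, such as [3, 12, 17], are asymptotic and take the clients or the service costs to be random. Our model is in the spirit of smoothed analysis [19]. We know of no earlier constant bound for the natural LP with uniformly random opening costs and otherwise arbitrary data.

**Our Techniques.** As in [13], we keep the facilities that the LP opens fully, and use complementary slackness to analyze the others. A facility that we fill is paid for by the demand it serves. The difficulty lies in the partly filled facilities. We first make these far apart by a greedy packing procedure. It combines the single-demand-node algorithm of [13] with the familiar device of selecting disjoint balls [14, 18].

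We then pay for the partly filled facilities from the dual budgets of their clients, in the spirit of [9]. A client may be asked to pay for many distant facilities. Ignoring distant clients, as in filtering [18], would multiply the rents in (1) by a constant larger than 1. Instead, each facility that stays open *offers* its spare capacity at its clients. A later facility either finds enough offers and closes, or finds so few that its clients' budgets are largely uncommitted. When a facility closes, the budgets of its nearest clients pay for moving its load.

The probabilistic step is short. With the other costs fixed, the rent of a facility is at most the distance from its cost to a threshold that does not depend on that cost. The expected rent can then be compared with the expected cost, as in Myerson's analysis of payments [16]. Beier and Vöcking [6] use similar conditioning in smoothed analysis.

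Our results concern the strength of the natural LP. They do not improve the approximation ratios of local search, and for equal costs the bounds of [10, 13] are better than ours. We leave open the exact expected gap for uniform costs, which we conjecture to be 3. This would follow if 6.5 could be replaced by 3 in (1).

## 2 The Linear Program

The natural relaxation and its dual are as follows. All variables are nonnegative.

$$\begin{aligned}
\text{(P)}\qquad\min\ &\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t. }&\sum_ix_{ij}\ge1\ \ \forall j,\qquad x_{ij}\le y_i\ \ \forall i,j,\qquad\sum_jx_{ij}\le u_iy_i\ \ \forall i,\qquad y_i\le1\ \ \forall i.\\[4pt]
\text{(D)}\qquad\max\ &\sum_j\alpha_j-\sum_iz_i\\
\text{s.t. }&\alpha_j\le c_{ij}+\beta_{ij}+\gamma_i\ \ \forall i,j,\qquad\sum_j\beta_{ij}+u_i\gamma_i\le f_i+z_i\ \ \forall i.
\end{aligned}$$

**Lemma 2.1.** *Any optimal solution of* (D) *can be modified, without changing $z$, into an optimal solution with $|\alpha_j-\alpha_k|\le c_{jk}$ for all clients $j,k$.*

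*Proof.* Fix $\gamma$, $z$ and $\sum_j\alpha_j$, and take $\beta_{ij}=(\alpha_j-c_{ij}-\gamma_i)^+$. Among the feasible $\alpha$, choose one minimizing $\sum_j\alpha_j^2$. Suppose that $\alpha_k-\alpha_j-c_{jk}=2\varepsilon>0$. By the triangle inequality, $\alpha_k-c_{ik}\ge\alpha_j-c_{ij}+2\varepsilon$ for every $i$. Hence, by convexity, moving $\varepsilon$ from $\alpha_k$ to $\alpha_j$ does not increase $\beta_{ij}+\beta_{ik}$. It decreases the sum of squares, a contradiction. □

Such a solution can be found by linear programming. Fix one, together with an optimal $(x,y)$ in which $\sum_ix_{ij}=1$ for all $j$. For $x_{ij}>0$, call $b_{ij}=\alpha_j-c_{ij}$ the *share* of $j$ in $i$. Complementary slackness gives

$$b_{ij}=\beta_{ij}+\gamma_i\ge0,\qquad\sum_jx_{ij}b_{ij}=(f_i+z_i)y_i,\qquad z_i>0\Rightarrow y_i=1.\tag{2}$$

Let $F_1$ and $C_1$ be the opening and service costs in $(x,y)$ of the facilities with $y_i=1$. Let $F_0$ and $C_0$ be those of the other facilities. For a given $M\ge\max_if_i$, put

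$$Z_i=\min\{z_i,M-f_i\},\qquad Z=\sum_iZ_i.$$

All our lower bounds use the standard instance $I(m,u)$, with $m,u\ge2$. It has $m$ facilities of capacity $u$ and $u+1$ clients, all at one point. Let $f_{(1)}\le f_{(2)}$ be the two smallest costs. Then

$$OPT=f_{(1)}+f_{(2)},\qquad LP=f_{(1)}+f_{(2)}/u.\tag{3}$$

Indeed, the capacities force $\sum_iy_i\ge1+1/u$. This is attained when each client sends a fraction $1/(u+1)$ of its demand to the second cheapest facility and the rest to the cheapest.

## 3 Rounding with Arbitrary Opening Costs

In this section we prove (1). Let $\mathcal D_i=\{j:x_{ij}>0\}$, and let $L$ be the set of facilities with $y_i<1$ and $\mathcal D_i\ne\emptyset$. For $i\in L$ and $j\in\mathcal D_i$, define

$$s_{ij}=\frac{x_{ij}}{y_i}\le1,\qquad n_i=\sum_{j\in\mathcal D_i}s_{ij}\le u_i,\qquad p_i=\frac{f_i}{n_i},\qquad B_i=\max_{j\in\mathcal D_i}b_{ij},$$

$$a_{ij}=\alpha_j+c_{ij}=2c_{ij}+b_{ij},\qquad r_i=\frac1{n_i}\sum_{j\in\mathcal D_i}s_{ij}a_{ij}.$$

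We treat $n_i$ as the capacity of $i$, so $p_i$ is its cost per unit of capacity. For $j,k\in\mathcal D_i$, Lemma 2.1 gives $b_{ik}\le\alpha_j+c_{jk}-c_{ik}\le a_{ij}$. Together with (2), this shows that

$$f_i=\sum_{j\in\mathcal D_i}s_{ij}b_{ij},\qquad B_i\le a_{ij}\ \ (j\in\mathcal D_i),\qquad B_i\le r_i.\tag{4}$$

### 3.1 The Load Packing Problem

Suppose that each facility $i$ in a subset of $L$ holds a *load* of $\ell_i\in(0,n_i]$ units of demand, and has a radius $\rho_i\ge0$ and a price $\pi_i$. Moving a unit of load from $i$ to $h$ costs $c_{ih}$. A facility $i$ is *filled* if its load is $n_i$, and *partial* if its load lies strictly between 0 and $n_i$.

The procedure PACK considers the facilities in nondecreasing order of $\rho_i+\pi_i$. At facility $i$, it moves as much load as fits into previously considered partial facilities $h$ with $c_{ih}\le\rho_i+\rho_h$. Any remainder stays at $i$.

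**Lemma 3.1.** *Let $\ell'$ be the loads after PACK. The moving cost plus $\sum_i\pi_i\ell'_i$ is at most $\sum_i(2\rho_i+\pi_i)\ell_i$. Any two distinct facilities $h,i$ that end up partial satisfy $c_{ih}>\rho_i+\rho_h$.*

*Proof.* Each unit moves at most once, and a unit moved from $i$ to $h$ has $c_{ih}+\pi_h\le\rho_i+\rho_h+\pi_h\le2\rho_i+\pi_i$. Now suppose that $h$ precedes $i$ and both end up partial. Then $i$ retained some load while $h$ was partial, so $c_{ih}>\rho_i+\rho_h$. □

### 3.2 The Algorithm

The algorithm first packs the LP loads, and then deals with the partial facilities in two ways. Let $H=\{i:f_i+z_i>M\}$. These facilities are fully open by (2), and each has $f_i+Z_i=M$, enough to pay for any one facility. Partial facilities near $H$ are packed again, so that at most one remains partial per member of $H$. The other partial facilities trade spare capacity through their clients.

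We write $c(v,H)$ for the distance from a point $v$ to $H$, with $c(v,\emptyset)=\infty$.

1. **Packing.** Open every facility with $y_i=1$ and keep its fractional assignment. For each $i\in L$, move $x_{ij}$ units from each client $j$ to $i$, giving $i$ the load $y_in_i$. Run PACK on $L$ with
$$\rho_i=r_i/2,\qquad\pi_i=\tfrac54r_i+p_i.$$
From now on, $\pi_i$ denotes this price and $\lambda_i$ the resulting load. Open the filled facilities, and let $W$ be the set of partial ones.

2. **Setting limits.** The *core* of $w\in W$ is $K_w=\{j\in\mathcal D_w:a_{wj}\le r_w\}$. It lies within distance $r_w/2$ of $w$, so the cores are disjoint by Lemma 3.1. For $j\in K_w$, put
$$d_j=r_w-a_{wj},\qquad e_j=\min\Big\{\frac{B_w}2,\ \frac{B_w+2d_j}6\Big\}.$$
Define
$$T_w=\sum_{j\in K_w}s_{wj}\Big(e_j+\frac{b_{wj}}2\Big),\qquad T'_w=\sum_{j\in K_w}s_{wj}\Big(e_j-\frac{b_{wj}}2\Big)^+,$$
$$R_w=\tfrac54r_w+T_w/\lambda_w,\qquad N_w=\{j\in\mathcal D_w:a_{wj}\le R_w\}.$$
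Informally, the core can contribute $T_w$ towards moving the load of $w$, or $T'_w$ towards keeping $w$ open. The limit $R_w$ is the most that $w$ will pay per unit to move its load.

3. **Repacking near $H$.** Let $W_H=\{w\in W:c(w,H)\le R_w/2\}$. Run PACK on $W_H$ with loads $\lambda_w$, radii $c(w,H)$ and prices $p_w$. Open the facilities of $W_H$ that end with positive load.

4. **Trading.** Maintain *offers* $o_{hj}\ge0$, initially zero, and write $o_j=\sum_ho_{hj}$. Consider the facilities $w\in W\setminus W_H$ in any order.

   T1. If $\sum_{j\in N_w}o_j\ge\lambda_w$, then $w$ is *closed*. Decrease the offers at clients of $N_w$ by $\lambda_w$ in total. Whenever $o_{hj}$ is decreased, move the same amount of load from $w$ to $h$.

   T2. Otherwise $w$ is opened, and we call it *kept*. Choose amounts $\delta_j\in[0,s_{wj}]$ for $j\in\mathcal D_w$, with sum $\lambda_w$, such that $\delta_j\ge\min\{s_{wj},o_j\}$ for $j\in N_w$. This is possible because $\sum_{j\in N_w}o_j<\lambda_w<n_w$. Set $o_{wj}=s_{wj}-\delta_j$ for $j\in N_w$.

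5. **Assigning clients.** Return an optimal integral assignment of the clients to the open facilities.

A kept facility $w$ offers at most $n_w-\lambda_w$ units, so no load ever exceeds its capacity. By the triangle inequality and the integrality of the transportation problem, the final assignment exists and costs at most $C_1$ plus the total moving cost. Step T2 changes $o_j$ to at most $\max\{o_j,s_{wj}\}$, so

$$o_j\le1\quad\text{at all times.}\tag{5}$$

### 3.3 Analysis

We have two sources of payment. Lemma 3.2 shows that the LP cost covers step 1 and leaves an allowance of $\pi_w\lambda_w$ for each $w\in W$. Lemma 3.3 provides an amount $M$ for each member of $H$, and for each client a *budget*

$$\hat\alpha_j=\min\{\alpha_j,\ 4c(j,H)\}.$$

Lemmas 3.4 and 3.5 bound the amount by which steps 3 and 4 exceed the allowances. Lemma 3.6 shows that the budgets cover what remains.

**Lemma 3.2.** *The cost of step 1, plus $\sum_{w\in W}\pi_w\lambda_w$, is at most $F_1+C_1+5.5(F_0+C_0)$.*

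*Proof.* The facilities with $y_i=1$ and their assignments cost $F_1+C_1$. Moving demand to $L$ costs $C_0$. A filled facility has $f_i=p_i\lambda_i\le\pi_i\lambda_i$. By Lemma 3.1, the moves of PACK, the filled facilities and the allowances total at most

$$\sum_{i\in L}y_in_i\big(\tfrac94r_i+p_i\big)\le\tfrac94(2C_0+F_0)+F_0\le4.5(F_0+C_0).\qquad\square$$

**Lemma 3.3.** $\sum_j\hat\alpha_j+M|H|\le F_0+C_0+F_1+4C_1+Z$.

*Proof.* Write $\sum_j\hat\alpha_j=\sum_i\sum_jx_{ij}\hat\alpha_j$. For $i\notin H$, (2) bounds the inner sum by $\sum_jc_{ij}x_{ij}+f_iy_i+Z_i$. For $i\in H$, the inner sum is at most $4\sum_jc_{ij}x_{ij}$, and we have $y_i=1$ and $M=f_i+Z_i$. □

A kept facility $w$ receives nothing from its clients outside $N_w$. The next lemma bounds this loss. Let $q_w=\sum_{j\in\mathcal D_w\setminus N_w}s_{wj}$.

**Lemma 3.4.** *For every $w\in W$, we have $B_w(\lambda_w+q_w)\le\frac54r_w\lambda_w+T'_w$.*

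*Proof.* We drop the subscript $w$. If $r=0$, then $B=0$ by (4), so assume $r>0$. We have $\sum_js_j(a_j-r)=0$, and all negative terms of this sum come from the core. Therefore

$$q(R-r)\le\sum_{j\in K}s_jd_j.\tag{6}$$

Put $v=r-B$ and $\omega=v+r/4=(5v+B)/4$. By (4), $0\le d_j\le v$ for $j\in K$. We claim that $Bd_j\le2\omega e_j$. If $d_j\ge B$, then $2e_j=B$, and the claim follows from $d_j\le\omega$. Otherwise $2e_j=(B+2d_j)/3$, and

$$12\,(2\omega e_j-Bd_j)\ge(5d_j+B)(B+2d_j)-12Bd_j=10d_j^2-5Bd_j+B^2\ge0.$$

Let $t=T/\lambda$ and $t'=T'/\lambda$, so that $0\le t'\le t$. We have $2\sum_{j\in K}s_je_j\le T+T'$ and $R-r=r/4+t$. Hence (6) and the claim give

$$\frac{qB}\lambda\le\frac{\omega(t+t')}{r/4+t}.$$

The right side is at most $\omega+t'$. Indeed, using $\omega r\ge v^2$,

$$(\omega+t')\big(\tfrac r4+t\big)-\omega(t+t')=\tfrac{\omega r}4+t'(t-v)\ge\tfrac{v^2}4+t'(t'-v)\ge0.$$

Thus $B(\lambda+q)\le(B+\omega)\lambda+T'=\frac54r\lambda+T'$. □

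Define the *charge* $\chi_w$ of $w\in W$ to be 0 if $c(w,H)\le\frac58r_w$. Otherwise, let $\chi_w=T'_w$ if $w$ is kept in step T2, and $\chi_w=T_w$ if it is not. Every $w\in W\setminus W_H$ has $c(w,H)>R_w/2\ge\frac58r_w$. For each client $j$, let

$$b^*_j=\max\{b_{hj}:h\text{ is kept and }j\in N_h\},$$

with $b_j^*=0$ if there is no such $h$.

**Lemma 3.5.** *The opening and moving costs of steps 3 and 4 total at most*

$$\sum_{w\in W}(\pi_w\lambda_w+\chi_w)+M|H|+\sum_jb^*_j.$$

*Proof.* Consider step 3. By Lemma 3.1, two facilities that end up partial cannot share a nearest member of $H$. So the partial facilities cost at most $M|H|$. The filled facilities and the moves cost at most $\sum_{w\in W_H}(2c(w,H)+p_w)\lambda_w$. The term of $w$ is at most $\pi_w\lambda_w$ if $c(w,H)\le\frac58r_w$. Otherwise it is at most $(R_w+p_w)\lambda_w=\pi_w\lambda_w+T_w$.

For step 4, let $\Phi=\sum_{h,j}o_{hj}b_{hj}$. We show that the cost of processing $w$ is at most $\pi_w\lambda_w+\chi_w$ plus the resulting change in $\Phi$.

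In step T1, using a unit of $o_{hj}$ lowers $\Phi$ by $b_{hj}$. It costs

$$c_{wh}\le c_{wj}+c_{hj}=a_{wj}-b_{hj}\le R_w-b_{hj}.$$

The bound follows because $R_w\lambda_w\le\pi_w\lambda_w+T_w$.

In step T2, (4) shows that $f_w$ exceeds the increase in $\Phi$ by

$$\sum_{j\in N_w}\delta_jb_{wj}+\sum_{j\in\mathcal D_w\setminus N_w}s_{wj}b_{wj}\le B_w(\lambda_w+q_w).$$

By Lemma 3.4, this is at most $\pi_w\lambda_w+T'_w$.

Finally, $\Phi$ starts at 0, and by (5) it ends at no more than $\sum_jb^*_j$. □

**Lemma 3.6.** $\sum_jb^*_j+\sum_{w\in W}\chi_w\le\sum_j\hat\alpha_j$.

*Proof.* We first show that $b^*_j\le\hat\alpha_j$ for all $j$. If $h$ is kept and $j\in N_h$, then

$$c(j,H)>R_h/2-c_{hj}\ge a_{hj}/2-c_{hj}=b_{hj}/2.$$

Also $\alpha_j\ge b_{hj}$, so $\hat\alpha_j\ge b_{hj}$.

Now take $w\in W$ with $c(w,H)>\frac58r_w$, and $j\in K_w$. The cores are disjoint and $s_{wj}\le1$. It therefore suffices to show that $\hat\alpha_j-b^*_j$ is at least $e_j-b_{wj}/2$ if $w$ is kept, and at least $e_j+b_{wj}/2$ if it is not.

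Since $r_w\ge2c_{wj}+b_{wj}$, we have

$$c(j,H)>\tfrac58r_w-c_{wj}\ge\tfrac14(c_{wj}+b_{wj})=\tfrac14\alpha_j.$$

So $\hat\alpha_j=\alpha_j$. Hence $\hat\alpha_j-b^*_j$ equals either $\alpha_j$, or $c_{hj}$ for some kept $h$ with $j\in N_h$. From $a_{wj}\ge B_w\ge2e_j$ we get

$$\alpha_j=\frac{a_{wj}+b_{wj}}2\ge e_j+\frac{b_{wj}}2,\qquad c_{wj}=\frac{a_{wj}-b_{wj}}2\ge e_j-\frac{b_{wj}}2.$$

This settles the first case, and the case $h=w$, which arises only if $w$ is kept.

Suppose that $h\ne w$. Lemma 3.1, applied to step 1, gives $2(c_{hj}+c_{wj})>r_h+r_w$. By (4), $r_h\ge b_{hj}=\alpha_j-c_{hj}$. Combining the two,

$$3c_{hj}>\alpha_j+(r_w-2c_{wj})=\frac{a_{wj}+b_{wj}}2+d_j+b_{wj}\ge\frac{B_w+2d_j}2+\frac{3b_{wj}}2.$$

Thus $c_{hj}\ge e_j+b_{wj}/2$. □

Let $ALG$ be the cost of the solution returned.

**Theorem 3.7.** *For arbitrary opening costs in $[0,M]$, the algorithm runs in polynomial time and*

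$$ALG\le6.5\,(LP-F_1)+2F_1+Z.$$

*Moreover, if nonnegative constants $A_0,A_1,A_2$ satisfy $OPT\le A_0(LP-F_1)+A_1F_1+A_2Z$ on all instances, then $A_1\ge2$ and $A_2\ge1$.*

*Proof.* Apart from solving linear programs, the algorithm makes three greedy passes. By Lemmas 3.2, 3.5 and 3.6,

$$ALG\le F_1+C_1+5.5(F_0+C_0)+M|H|+\sum_j\hat\alpha_j.$$

By Lemma 3.3, this is at most $6.5(F_0+C_0)+5C_1+2F_1+Z$.

For the second statement, take $I(2,u)$ with $f_1<f_2=M$. Here $F_1=f_1$, $LP-F_1=M/u$ and $Z\le M-f_1$. Letting $u\to\infty$ gives $f_1+M\le A_1f_1+A_2(M-f_1)$. Setting $f_1=0$ yields $A_2\ge1$, and letting $f_1\to M$ yields $A_1\ge2$. □

## 4 Random Opening Costs

We now fix everything except the opening costs, which are independent. The algorithm sees the realized costs and breaks ties by any fixed measurable rule.

### 4.1 Bounding the Rents

For $\kappa\ge1$, call a random variable $f\in[0,M]$ *$\kappa$-thin* if $\mathbb E[f\mid f<t]\ge t/\kappa$ whenever $t\le M$ and $\Pr[f<t]>0$. Equivalently,

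$$\mathbb E\,(t-f)^+\le(\kappa-1)\,\mathbb E\big[f\,\mathbf 1_{f<t}\big]\qquad\text{for all }t\in[0,M].\tag{7}$$

Letting $t\to0$ shows that such a variable has no atom at 0.

**Lemma 4.1.** *Fix all costs except $f_i$. There are $A\ge0$ and $\tau\in[0,M]$ such that $Z_i\le(\tau-f_i)^+$ for all $f_i\in[0,M]$. Whenever $f_i<\tau$, we have $y_i=1$ and $LP=A+f_i$.*

*Proof.* Let $V(t)$ be the LP value when $f_i=t$. It is concave, with slopes in $[0,1]$. Put $A=V(0)$, and let $\tau$ be the largest $t\le M$ with $V(t)=A+t$. Then $V(t)=A+t$ on $[0,\tau]$. If $f_i<\tau$, the inequality $V(\tau)\le V(f_i)+(\tau-f_i)y_i$ forces $y_i=1$.

Suppose that $Z_i>0$. Raising $f_i$ by $Z_i$ and lowering $z_i$ by $Z_i$ preserves dual feasibility, so $V(f_i+Z_i)\ge V(f_i)+Z_i$. By concavity, $V$ has slope 1 on all of $[0,f_i+Z_i]$. Hence $f_i+Z_i\le\tau$. □

**Theorem 4.2.** *If the opening costs are independent and $\kappa$-thin on $[0,M]$, not necessarily identically distributed, then*

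$$\mathbb E[ALG]\le\max\{6.5,\ \kappa+1\}\cdot\mathbb E[LP].$$

*Proof.* Condition on all costs but $f_i$. Lemma 4.1 and (7) give $\mathbb E[Z_i]\le(\kappa-1)\mathbb E[f_i\mathbf 1_{y_i=1}]$. Summing over $i$, we get $\mathbb E[Z]\le(\kappa-1)\mathbb E[F_1]$. Theorem 3.7 then yields $\mathbb E[ALG]\le6.5\,\mathbb E[LP-F_1]+(\kappa+1)\mathbb E[F_1]$. □

**Corollary 4.3.** *Let the $U_i$ be independent and uniform on $[0,1]$.*

*(i) For $f_i=U_i^k$ with $k>0$, the expected gap lies between $k+2$ and $\max\{6.5,k+2\}$.*

*(ii) For $f_i=\min\{1,\bar f_i+\sigma U_i\}$, with adversarial $\bar f_i\in[0,1]$ and $0<\sigma\le1$, it lies between $1+2/\sigma$ and $\max\{6.5,1+2/\sigma\}$.*

*(iii) For deterministic costs in $[1,R]$, the integrality gap lies between $R+1$ and $\max\{6.5,R+1\}$.*

*Proof.* For the upper bounds we check thinness. In (i), $M=1$ and $\mathbb E[f\mid f<t]=t/(k+1)$. In (ii), $M=1$, and given $f_i<t$ the cost is uniform on $[\bar f_i,\min\{t,\bar f_i+\sigma\}]$. Its mean is at least $\min\{t,\sigma\}/2\ge\sigma t/2$. In (iii), take $M=\kappa=R$.

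For the lower bounds, use $I(2,u)$ with $u\to\infty$. By (3), the ratio tends to $\mathbb E[f_1+f_2]/\mathbb E\min\{f_1,f_2\}$. In (i), the numerator is $2/(k+1)$ and the denominator is $2/((k+1)(k+2))$. In (ii), take $\bar f=(0,1)$. In (iii), take $f=(1,R)$. □

The same thresholds control the ratio on the realized instance.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, let $0<\eta\le1$ satisfy $\theta:=(\kappa-1)\eta<1$. Then*

$$\mathbb E\big[(ALG/LP)^\eta\big]\le6.5^\eta+\frac\theta{1-\theta}.$$

*Proof.* The costs, and hence $LP$, are positive almost surely. Let $\varphi(t)=(1+t)^\eta-1$. Since $ALG\le6.5\,LP+Z$, concavity gives

$$(ALG/LP)^\eta\le6.5^\eta+\sum_i\varphi(Z_i/LP).$$

Fix $\varepsilon>0$, condition on all costs but $f_i$, and take $A,\tau$ from Lemma 4.1. Put $g(t)=\varphi\big((\tau-t)^+/(A+\varepsilon+t)\big)$. This function is bounded, and $\varphi(Z_i/(LP+\varepsilon))\le g(f_i)$. On $[0,\tau)$, the function

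$$\psi(t)=-g'(t)=\frac{\eta\,(1+g(t))}{A+\varepsilon+t}$$

is positive, continuous and decreasing. It is therefore a nonnegative mixture of indicators of intervals $[0,t)$ with $t\le\tau$. The left side of (7) equals $\int_0^t\Pr[f<s]\,ds$, so taking the same mixture of the inequalities (7) gives

$$\begin{aligned}\mathbb E\,g(f_i)=\int_0^\tau\psi(s)\Pr[f_i<s]\,ds&\le(\kappa-1)\,\mathbb E\big[f_i\psi(f_i)\mathbf 1_{f_i<\tau}\big]\\&\le\theta\,\mathbb E\,g(f_i)+\theta\,\mathbb E\big[f_i\mathbf 1_{y_i=1}/LP\big].\end{aligned}$$

Rearranging, summing over $i$ and using $F_1\le LP$, we get $\sum_i\mathbb E\,\varphi(Z_i/(LP+\varepsilon))\le\theta/(1-\theta)$. Let $\varepsilon\to0$ and apply monotone convergence. □

For uniform costs, this bounds every moment of $OPT/LP$ of order below 1, independently of the instance. The first moment admits no such bound, by (3) and the fact that $(U_1+U_2)/\min\{U_1,U_2\}$ has infinite mean.

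### 4.2 The Distributions with Bounded Gap

The condition below is known as *positive increase* in the theory of regular variation. Our proof of necessity is a Tauberian argument of a type familiar from that theory [7].

**Theorem 4.5.** *Let the opening costs be i.i.d. and nonnegative, with finite positive mean and distribution function $G(t)=\Pr[f\le t]$. The following are equivalent.*

*(a) The expected gap is finite.*

*(b) The ratio $\mathbb E[OPT]/\mathbb E[LP]$ is bounded over the single-demand-node instances $I(m,u)$.*

*(c) There are $\varepsilon\in(0,1)$ and $t_0>0$ such that $G(\varepsilon t)\le G(t)/2$ for all $t\in(0,t_0]$.*

*Proof.* Clearly (a) implies (b).

Assume (c). Choose $M\in(0,t_0]$ with $\Pr[f\ge M]>0$, and put $f'_i=\min\{f_i,M\}$. Taking left limits in (c) gives $\Pr[f'_i<\varepsilon t]\le\frac12\Pr[f'_i<t]$ for $t\le M$. So $f'_i$ is $(2/\varepsilon)$-thin.

Run the algorithm with the costs $f'$, so that its output depends only on $f'$. By independence, $\mathbb E[f_i\mid f']\le Qf'_i$, where $Q=\mathbb E[f\mid f\ge M]/M$ is finite and at least 1. The expected true cost of the output is therefore at most $Q$ times its expected cost under $f'$. Lowering the costs does not increase $LP$. By Theorem 4.2, the expected gap is at most $Q\max\{6.5,1+2/\varepsilon\}$, which proves (a).

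Now assume (b), with bound $\Gamma$. Let

$$\mu_m=\int_0^\infty(1-G(t))^m\,dt\in(0,\infty)$$

be the expected minimum of $m$ samples. Letting $u\to\infty$ in (3) shows that the second smallest of $m$ samples has mean at most $\Gamma\mu_m$. Deleting one of the $m$ samples at random then gives $\mu_{m-1}\le(1+\Gamma/m)\mu_m$. With $\Delta=e^\Gamma$, it follows that

$$\mu_m\le\Delta\,\mu_{2m}\qquad\text{for all }m\ge1.\tag{8}$$

Splitting the integral at $s\ge0$ gives $\mu_{2m}\le s+e^{-mG(s)}\mu_m$. Combined with (8), this shows that

$$mG(s)\ge\ln(2\Delta)\quad\Longrightarrow\quad\mu_{2m}\le2s.\tag{9}$$

Taking $s=0$ and $m$ large shows that $G(0)=0$. So there is a $t_0>0$ with $G(t_0)\le1/2$. Fix an integer $k\ge0$ with $2^k\ge4\ln(2\Delta)$, and fix $0<\varepsilon<\Delta^{-k-1}/8$.

Suppose that $G(\varepsilon t)>G(t)/2$ for some $t\in(0,t_0]$, and put $m=\lfloor1/G(t)\rfloor$. Then $\mu_m\ge t(1-G(t))^m\ge t/4$ and $mG(t)\ge1/2$. Hence $2^kmG(\varepsilon t)\ge\ln(2\Delta)$, and (9) and (8) give

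$$2\varepsilon t\ge\mu_{2^{k+1}m}\ge\Delta^{-k-1}t/4.$$

This contradicts the choice of $\varepsilon$, so (c) holds. □

Condition (c) holds, for example, whenever $G(t)/t^k$ has a finite positive limit at 0 for some $k>0$. It fails if there is an atom at 0. It also fails for the continuous distribution $G(t)=1/(1+\ln(1/t))$ on $(0,1]$.
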